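\documentclass[journal, letterpaper]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\expect}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\estar}[1]{\mathbb{E}_*\left[#1\right]}
\newcommand{\norm}[1]{\|{#1}\|}
\newcommand{\bv}[1]{{\boldsymbol{#1}}}
\newcommand{\script}[1]{{\mathcal{#1}}}

\begin{document}

\title{A Short Proof of the Drift-Plus-Penalty Bounds for Repeated Games with I.I.D. Events}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Neely's performance theorem for a repeated game run by a game manager. Action and event sets are finite, events are independent and identically distributed over slots, and all players follow the manager. Starting from empty virtual queues, the manager uses a max-weight rule to approximately maximize a continuous and concave fairness function under coarse correlated equilibrium constraints. All three parts of the theorem are obtained with their original constants. The proof expands one square and then bounds the maximum weight from below by two finite averages. It uses no fixed point theorem, no minimax theorem, and no prior knowledge that an equilibrium exists. Existence follows as a consequence. The proof also gives a deterministic bound on constraint violation that holds for every event sequence.
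\end{abstract}

\section{Introduction}

Suppose $N$ players meet on slots $t \in \{0,1,2,\ldots\}$ to play a finite game whose utilities depend on a random event $\bv{\omega}(t)$. The events are independent and identically distributed (i.i.d.) with unknown probabilities. A player sees one component of the event. A \emph{game manager} sees all of it and suggests an action to everyone. The manager wants a large value of a continuous and concave \emph{fairness function} of the average utilities. Its suggestions must also form a \emph{coarse correlated equilibrium} (CCE) \cite{moulin-vial}, so that no player gains by giving up the suggestions and acting on her own observations.

Neely \cite{source} treats this problem with an online \emph{drift-plus-penalty} algorithm that has a parameter $V$. Theorem 1 of \cite{source} shows that the algorithm comes within $O(1/V)$ of optimal fairness, and that expected constraint violation after $t$ slots is $O(\sqrt{(1+V)/t})$. The current paper proves that theorem directly from the definitions.

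\subsection{Contributions and related work}

The proof in \cite{source} compares the algorithm with a randomized policy that implements an optimal CCE. It therefore rests on two separate arguments. The first produces an equilibrium, by applying Nash's theorem \cite{nash} to a virtual static game and translating the result back (Lemmas 1--3 and Appendix A of \cite{source}). The second is a drift calculation of the type developed in \cite{tass}\cite{sno-text}. A streamlined general form of that calculation appears in \cite[Sec.~II]{simple}, where feasibility is a hypothesis. Nash's theorem can be traded for linear duality \cite{hart-schmeidler}\cite{nau-mccardle} or for the convergence of a learning procedure \cite{hart-mascolell}, but this still leaves two arguments.

The proof below needs only the drift calculation. The observation behind it is that the queues of the algorithm supply their own comparison decision. Normalizing the queue values gives a mixed action for each player, and a suitable choice of auxiliary variables then makes the cross term of the drift average to zero. This works for each event separately, and so it proves stability on every sample path without reference to an equilibrium. That sample path bound is not in \cite{source}. The other parts of the theorem follow by taking a different average in the same inequality.

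The individual ingredients are known. The zero-average property of a product distribution is the coarse form of the identity used in \cite{hart-schmeidler}\cite{nau-mccardle}\cite{papa-rough}. Its pure action version is Lemma 4.1 of \cite{jiang}. It also underlies regret matching \cite{hart-mascolell} and its truncated variant \cite{tammelin}. The expected maximum weight is the dual function studied in \cite{huang-neely}, and inequality \eqref{eq:weak-duality} below is weak duality. The link between max-weight rules and Blackwell approachability \cite{blackwell} is explained in \cite{walton-xu}. The closest sample path result is in \cite{sharing}, which treats a different game where the players hand the manager a feasible baseline action every slot. The contribution here is to combine these ingredients into a single argument for the algorithm of \cite{source}.

\section{Stochastic games}

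The model is that of \cite{source}. Player $i \in \{1,\ldots,N\}$ has a finite action set $\script{A}_i$, and $\script{A} = \script{A}_1\times\cdots\times\script{A}_N$. The event $\bv{\omega}(t) = (\omega_0(t),\ldots,\omega_N(t))$ lies in a finite set $\Omega = \Omega_0\times\cdots\times\Omega_N$ and is i.i.d. over slots with mass function $\pi[\bv{\omega}]$. Its components can be dependent, and player $i$ sees only $\omega_i(t)$. All players take the suggested actions. Under actions $\bv{\alpha}$ and event $\bv{\omega}$, player $i$ earns $\hat{u}_i(\bv{\alpha},\bv{\omega})$. The vector $\hat{\bv{u}}(\bv{\alpha},\bv{\omega})$ of these utilities lies in the box:
\[ \script{U} = [0,u_1^{max}]\times\cdots\times[0,u_N^{max}] \]
Write $(\beta,\bv{\alpha}_{\overline{i}})$ for $\bv{\alpha}$ with entry $i$ replaced by $\beta$.

\subsection{Coarse correlated equilibrium}

Given a conditional mass function $Pr[\bv{\alpha}|\bv{\omega}]$, let $\mathbb{E}_*$ denote the average over pairs $(\bv{\omega},\bv{\alpha})$ with weights $\pi[\bv{\omega}]Pr[\bv{\alpha}|\bv{\omega}]$. The mass function is a \emph{CCE} if there are numbers $c_i(v) \in [0,u_i^{max}]$ such that, for all $i$, all $v \in \Omega_i$, and all $\beta \in \script{A}_i$:
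\begin{align}
\estar{c_i(\omega_i) - \hat{u}_i(\bv{\alpha},\bv{\omega})} &\leq 0 \label{eq:cce1} \\
\estar{\left(\hat{u}_i((\beta,\bv{\alpha}_{\overline{i}}),\bv{\omega}) - c_i(\omega_i)\right)1\{\omega_i=v\}} &\leq 0 \label{eq:cce2}
\end{align}
These are constraints (20)-(21) of \cite{source}, where $c_i(v)$ is called $\theta_i(v)$. The \emph{utility vector} of the CCE is $\bv{u}^* = \estar{\hat{\bv{u}}(\bv{\alpha},\bv{\omega})}$.

\subsection{Optimization objective}

Let $\phi:\script{U}\rightarrow\mathbb{R}$ be continuous and concave, with minimum $g_{min}$ and maximum $g_{max}$. Let $\phi^*$ be the supremum of $\phi(\bv{u}^*)$ over all CCEs. Section \ref{section:existence} deduces from the main theorem that a CCE exists and that this supremum is attained.

\section{Lyapunov optimization}

\subsection{The drift-plus-penalty algorithm}

A \emph{decision} is a triple $d = (\bv{\alpha},\bv{\gamma},\bv{\theta})$ in $\script{D} = \script{A}\times\script{U}\times\script{U}$, consisting of suggested actions and two auxiliary vectors. The manager keeps virtual queues $Z_i$, $Q_i$, and $J_{i,v}^{(\beta)}$ for all $i$, $v\in\Omega_i$, and $\beta\in\script{A}_i$. Their values on slot $t$ form a vector $\bv{X}(t)$. The \emph{increment} $\bv{y}(d,\bv{\omega})$ has one entry for each queue:
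\begin{align*}
Z_i: &\quad \gamma_i - \hat{u}_i(\bv{\alpha},\bv{\omega}) \\
Q_i: &\quad \theta_i - \hat{u}_i(\bv{\alpha},\bv{\omega}) \\
J_{i,v}^{(\beta)}: &\quad \left(\hat{u}_i((\beta,\bv{\alpha}_{\overline{i}}),\bv{\omega}) - \theta_i\right)1\{\omega_i=v\}
\end{align*}
Player $i$ accounts for at most $2+|\script{A}_i|$ nonzero entries, each of magnitude at most $u_i^{max}$. Thus, in the Euclidean norm:
\begin{equation} \label{eq:B}
\frac{1}{2}\norm{\bv{y}(d,\bv{\omega})}^2 \leq B \triangleq \frac{1}{2}\sum_{i=1}^N(2+|\script{A}_i|)(u_i^{max})^2
\end{equation}

Fix $V\geq 0$. A \emph{queue state} is a vector $\bv{x}$ whose $Q$ and $J$ entries are nonnegative. Define its \emph{maximum weight} by:
\begin{equation} \label{eq:W}
W(\bv{x},\bv{\omega}) = \max_{d\in\script{D}}\left[V\phi(\bv{\gamma}) - \bv{x}\cdot\bv{y}(d,\bv{\omega})\right]
\end{equation}
On slot $t$ the manager does the following:
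\begin{itemize}
\item \emph{Decision:} Pick $d(t) = (\bv{\alpha}(t),\bv{\gamma}(t),\bv{\theta}(t))$ to attain $W(\bv{X}(t),\bv{\omega}(t))$. Ties are broken by any rule that does not look at future events.
\item \emph{Queue update:} Add $\bv{y}(t) = \bv{y}(d(t),\bv{\omega}(t))$ to $\bv{X}(t)$, and reset any negative $Q$ or $J$ entry to zero. The result is $\bv{X}(t+1)$.
\end{itemize}

This is the algorithm of \cite[Sec.~IV-B]{source}, with the same constant $B$. The variables $\theta_{i,v}(t)$ used there are $\theta_i(t)1\{\omega_i(t)=v\}$, and the maximization \eqref{eq:W} splits into the three subproblems given there for $\bv{\gamma}$, $\bv{\theta}$, and $\bv{\alpha}$.

For any process $z(t)$, write $\overline{z}(T) = \frac{1}{T}\sum_{t=0}^{T-1}\expect{z(t)}$. In this notation, the constraints of \cite[Sec.~IV-A]{source} require $d(t)\in\script{D}$ for all $t$, together with:
\begin{align}
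\lim_{T\rightarrow\infty}\overline{y}_k(T) &= 0 \quad \mbox{for each $Z$ entry $k$} \label{eq:avg1} \\
\limsup_{T\rightarrow\infty}\overline{y}_k(T) &\leq 0 \quad \mbox{for each $Q$ or $J$ entry $k$} \label{eq:avg2}
\end{align}
Queue $k$ is \emph{mean rate stable} if $\expect{|X_k(T)|}/T\rightarrow 0$.

\subsection{Performance analysis}

Parts (a)-(c) below are Theorem 1 of \cite{source}. The last assertion is an addition.

\begin{thm} \label{thm:main}
Run the algorithm from $\bv{X}(0)=\bv{0}$ with a fixed $V\geq 0$. If the events are i.i.d., then:

(a) For every $T>0$ (reading the bound as vacuous if $V=0$):
\[ \phi(\overline{\bv{\gamma}}(T)) \geq \phi^* - B/V \]

(b) Every queue is mean rate stable, and \eqref{eq:avg1}-\eqref{eq:avg2} hold.

(c) For every $T>0$:
\[ \frac{\expect{\norm{\bv{X}(T)}}}{T} \leq \sqrt{\frac{2B+2V(g_{max}-\phi^*)}{T}} \]

Further, for every sequence of events in $\Omega$ and every $T>0$:
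\begin{equation} \label{eq:sure}
\frac{\norm{\bv{X}(T)}}{T} \leq \sqrt{\frac{2B+2V(g_{max}-g_{min})}{T}}
\end{equation}
\end{thm}

\begin{IEEEproof}
Resetting entries to zero cannot increase the norm, so \eqref{eq:B} gives:
\[ \tfrac{1}{2}\norm{\bv{X}(t+1)}^2 \leq \tfrac{1}{2}\norm{\bv{X}(t)}^2 + B + \bv{X}(t)\cdot\bv{y}(t) \]
Sum over $t$ and use the fact that $d(t)$ attains \eqref{eq:W}:
\begin{equation} \label{eq:key}
\tfrac{1}{2}\norm{\bv{X}(T)}^2 \leq \sum_{t=0}^{T-1}\left[B + V\phi(\bv{\gamma}(t)) - W(\bv{X}(t),\bv{\omega}(t))\right]
\end{equation}
It remains to bound $W$ from below.

\emph{Parts (a) and (c): Average over a CCE.} Take any CCE, with utility vector $\bv{u}^*$ and numbers $c_i(v)$. For each pair $(\bv{\omega},\bv{\alpha})$, test \eqref{eq:W} with actions $\bv{\alpha}$, $\bv{\gamma}=\bv{u}^*$, and $\theta_i=c_i(\omega_i)$. The $Z$ entries of $\estar{\bv{y}}$ are zero, and its other entries are nonpositive by \eqref{eq:cce1}-\eqref{eq:cce2}. Hence, for every queue state $\bv{x}$:
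\begin{equation} \label{eq:weak-duality}
\sum_{\bv{\omega}}\pi[\bv{\omega}]W(\bv{x},\bv{\omega}) \geq V\phi(\bv{u}^*) - \bv{x}\cdot\estar{\bv{y}} \geq V\phi(\bv{u}^*)
\end{equation}
Since $\bv{\omega}(t)$ is independent of $\bv{X}(t)$, taking expectations in \eqref{eq:key} and using \eqref{eq:weak-duality} and Jensen's inequality gives:
\[ \frac{\expect{\norm{\bv{X}(T)}}^2}{2T} \leq B + V\left[\phi(\overline{\bv{\gamma}}(T)) - \phi(\bv{u}^*)\right] \]
This holds for every CCE. Part (a) follows because the left side is nonnegative, and part (c) because $\phi\leq g_{max}$.

\emph{Part (b) and \eqref{eq:sure}: Average over the queues.} Fix a queue state $\bv{x}$ and an event $\bv{\omega}$. Write the entries $J_{i,\omega_i}^{(\beta)}$ of $\bv{x}$ as $s_iq_i(\beta)$, where $s_i\geq 0$ and $q_i$ is a mass function on $\script{A}_i$ (arbitrary if $s_i=0$). For each $\bv{\alpha}$, test \eqref{eq:W} with $\bv{\gamma}=\bv{\theta}=\hat{\bv{u}}(\bv{\alpha},\bv{\omega})$. The $Z$ and $Q$ increments vanish, leaving:
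\[ \bv{x}\cdot\bv{y} = \sum_{i=1}^N s_i\sum_{\beta\in\script{A}_i}q_i(\beta)\left[\hat{u}_i((\beta,\bv{\alpha}_{\overline{i}}),\bv{\omega}) - \hat{u}_i(\bv{\alpha},\bv{\omega})\right] \]
This averages to zero when $\bv{\alpha}$ has the product distribution $q_1\times\cdots\times q_N$, because redrawing entry $i$ from $q_i$ preserves that distribution. Some $\bv{\alpha}$ therefore has $\bv{x}\cdot\bv{y}\leq 0$, and so $W(\bv{x},\bv{\omega})\geq Vg_{min}$. Substituting into \eqref{eq:key} proves \eqref{eq:sure}, and hence mean rate stability.

Finally, resets only raise a queue, so $\sum_{t<T}y_k(t)\leq X_k(T)$, with equality for $Z$ entries. Taking expectations and dividing by $T$ yields \eqref{eq:avg1}-\eqref{eq:avg2}.
\end{IEEEproof}

\subsection{Discussion}

The main saving is in part (b). The proofs in \cite{source}\cite{simple} obtain stability by comparison with a feasible policy, which must be supplied from elsewhere. Here that policy and its existence proof are replaced by one identity for product distributions.

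For parts (a) and (c) the gain is more modest. The argument is a shorter arrangement of the standard drift comparison, not a new method. The comparison is the finite sum \eqref{eq:weak-duality} at a fixed queue state, so no second decision process is constructed. It needs neither an optimal solution nor an equivalence between stationary and time average problems. A reader who takes the existence of a CCE for granted can skip the product distribution altogether and read stability off part (c).

\section{Existence and optimality of equilibria} \label{section:existence}

The proof above does not use this section. Its purpose is to recover two facts that precede the theorem in \cite{source}: A CCE exists, and $\phi^*$ is also the optimal value of the time average problem. Events are again i.i.d. Write $\bv{u}(t) = \hat{\bv{u}}(\bv{\alpha}(t),\bv{\omega}(t))$.

\begin{lem} \label{lem:limit}
If decisions $d(t)\in\script{D}$ satisfy \eqref{eq:avg2}, then every limit point of $\overline{\bv{u}}(T)$ is the utility vector of a CCE.
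\end{lem}

\begin{IEEEproof}
Let $p_T$ be the average over $t<T$ of the mass functions of $(\bv{\omega}(t),\bv{\alpha}(t))$. Its first marginal is $\pi$. Also, with $\pi_i[v] = Pr[\omega_i(t)=v]$, one has $0\leq\overline{\theta}_{i,v}(T)\leq\pi_i[v]u_i^{max}$. Refine a subsequence on which $\overline{\bv{u}}(T)$ converges so that $p_T$ and all $\overline{\theta}_{i,v}(T)$ converge as well. Their limits can be written as $\pi[\bv{\omega}]Pr[\bv{\alpha}|\bv{\omega}]$ and $\pi_i[v]c_i(v)$, with $c_i(v)\in[0,u_i^{max}]$. Along this subsequence, $\overline{\bv{u}}(T)$ tends to $\estar{\hat{\bv{u}}(\bv{\alpha},\bv{\omega})}$, and the $Q$ and $J$ entries of $\overline{\bv{y}}(T)$ tend to the left sides of \eqref{eq:cce1} and \eqref{eq:cce2}. These are nonpositive by \eqref{eq:avg2}.
\end{IEEEproof}

Theorem \ref{thm:main}(b) was proved without a CCE, and $\overline{\bv{u}}(T)$ stays in the compact set $\script{U}$. Lemma \ref{lem:limit} thus shows that a CCE exists. The solutions $(Pr[\bv{\alpha}|\bv{\omega}],c_i(v))$ of \eqref{eq:cce1}-\eqref{eq:cce2} form a compact set, so $\phi^*$ is finite and attained.

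Next, let $g(t)=\phi(\bv{\gamma}(t))$. For any decisions that satisfy \eqref{eq:avg1}-\eqref{eq:avg2}, Jensen's inequality, uniform continuity of $\phi$, and Lemma \ref{lem:limit} give, in that order:
\begin{align*}
\limsup_{T\rightarrow\infty}\overline{g}(T) &\leq \limsup_{T\rightarrow\infty}\phi(\overline{\bv{\gamma}}(T)) \\
&= \limsup_{T\rightarrow\infty}\phi(\overline{\bv{u}}(T)) \leq \phi^*
\end{align*}
The value $\phi^*$ is achieved by drawing actions from an optimal CCE every slot, with $\bv{\gamma}(t)=\bv{u}^*$ and $\theta_i(t)=c_i(\omega_i(t))$. Hence $\phi^*$ is the optimal time average value. For $V>0$, parts (a) and (b) show that the utilities earned under the algorithm satisfy:
\[ \liminf_{T\rightarrow\infty}\phi(\overline{\bv{u}}(T)) \geq \phi^* - B/V \]

\section{Conclusions}

For finite games with i.i.d. events, the performance theorem of \cite{source} follows from the single inequality \eqref{eq:key}. Averaging the weight over a CCE gives the fairness bound and the expected queue bound. Averaging it over the normalized queues gives stability for every event sequence. As a result, the existence of an equilibrium follows from the analysis of the algorithm and does not have to be established first.

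\begin{thebibliography}{99}

\bibitem{moulin-vial}
H.~Moulin and J.-P. Vial. Strategically zero-sum games: The class of games whose completely mixed equilibria cannot be improved upon. \emph{International Journal of Game Theory}, 7:201--221, 1978.

\bibitem{source}
M.~J. Neely. A Lyapunov optimization approach to repeated stochastic games. arXiv:1310.2648, 2013.

\bibitem{nash}
J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2):286--295, 1951.

\bibitem{tass}
L.~Tassiulas and A.~Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. \emph{IEEE Transactions on Automatic Control}, 37(12):1936--1948, 1992.

\bibitem{sno-text}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem{simple}
M.~J. Neely. A simple convergence time analysis of drift-plus-penalty for stochastic optimization and convex programs. arXiv:1412.0791, 2014.

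\bibitem{hart-schmeidler}
S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14(1):18--25, 1989.

\bibitem{nau-mccardle}
R.~F. Nau and K.~F. McCardle. Coherent behavior in noncooperative games. \emph{Journal of Economic Theory}, 50(2):424--444, 1990.

\bibitem{hart-mascolell}
S.~Hart and A.~Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. \emph{Econometrica}, 68(5):1127--1150, 2000.

\bibitem{papa-rough}
C.~H. Papadimitriou and T.~Roughgarden. Computing correlated equilibria in multi-player games. \emph{Journal of the ACM}, 55(3), 2008.

\bibitem{jiang}
A.~X. Jiang and K.~Leyton-Brown. Polynomial-time computation of exact correlated equilibrium in compact games. arXiv:1011.0253, 2010.

\bibitem{tammelin}
O.~Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.

\bibitem{huang-neely}
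L.~Huang and M.~J. Neely. Delay reduction via Lagrange multipliers in stochastic network optimization. arXiv:0904.3795, 2009.

\bibitem{blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.

\bibitem{walton-xu}
N.~Walton and K.~Xu. Learning and information in stochastic networks and queues. arXiv:2105.08769, 2021.

\bibitem{sharing}
M.~J. Neely. Sharing information without regret in managed stochastic games. arXiv:1412.8736, 2014.

\end{thebibliography}

\end{document}
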